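# Almost-Sure Rank Preservation in Analytic Networks: A Short Proof via Wronskians

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Edmonds [2026]. It concerns a network $f_3(\mathbf W f_1(\mathbf a))$ with $\mathbf W\in\mathbb R^{M'\times M}$, trained on $D$ data points. For an analytic, sufficiently complex, randomly initialized network, the rate matrix $\mathbf R$ almost surely has rank $\min(MM',D)$ at every iteration of gradient descent. We exclude finitely many step sizes, where the original excludes countably many. If $M\ge D$, $f_1$ is fixed, the sensitivities stay bounded away from zero and the step size is small, the error decays geometrically.

The difficulty is to find one parameter setting at which $\mathbf R$ has this rank. We obtain one from three short lemmas about functions of one variable. The construction covers all distinct inputs and fully connected networks of any depth, given first-layer biases, non-polynomial analytic activations, and a width condition that Edmonds shows is necessary.

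## 1 Introduction

When the rate matrix has rank $D$, gradient descent can come to rest only at zero error. Theorem 1 of Edmonds [2026] says that training almost surely never lands where this matrix loses rank. For analytic networks, such a statement reduces to showing that the rank is attained somewhere. We call a parameter setting that attains it a *witness*.

**Previous Methods:** We know of two approaches to a witness when $\mathbf W$ is a hidden layer and the activations are general.

- Edmonds [2026, Theorem 2.6.3] shows that the features $\mathbf x_d$ and the gradients $\mathbf g_d$ each have full rank, and infers the same for the Jacobian rows $\mathbf g_d\otimes\mathbf x_d$. This leaves a gap. For example, $\mathbf g_d=\mathbf x_d=(1,d)$ for $d=1,\dots,4$ gives products $(1,d,d,d^2)$ of rank 3 rather than 4.
- Madden [2024] expands a minor of the Jacobian by the Taylor, Cauchy–Binet and Leibniz formulas, and isolates a surviving monomial through several inductions. This gives a lower bound, never above $(M-1)M'$, for generic inputs.

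**The New Method:**

- **One Curve:** We choose the weights so that the rows of the Jacobian are points on a single analytic curve.
- **One Flat Signal:** We send $f_3$ a combination of the features that is constant to order $M$ at one point, but is not constant. Comparing orders of vanishing shows that the curve spans the required space.
- **Shrinking the Data:** The first layer can squeeze distinct inputs towards one point. There, samples of a curve have the same rank as its derivatives.

No determinant is expanded, and one argument treats both $MM'\ge D$ and $MM'<D$.

## 2 Paper Organization

- **Setting:** Notation, comparison of proofs, model and related work (S3–S6).
- **Statements:** The main theorem and the witness theorem (S7).
- **Proof of the Main Theorem:** Wide networks, rank preservation and the engineering bound (S8–S10).
- **Proof of the Witness Theorem:** The new argument, which can be read on its own (S11).
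- **Closing:** An optional extension and a discussion (S12–S13).

## 3 Notation

| Entity | Definition |
|---|---|
| Inputs and targets | $\mathbf a_d\in\mathbb R^N$ and $y_d^*\in\mathbb R$, for $d\in[D]$ |
| Parameters | $\theta=\langle f_1,\mathbf W,f_3\rangle\in\mathbb R^P$ |
| Features | $\mathbf x_d=f_1(\mathbf a_d)$, the columns of $\mathbf X\in\mathbb R^{M\times D}$ |
| Gradients | $\mathbf g_d=\nabla f_3(\mathbf W\mathbf x_d)$, the columns of $\mathbf G\in\mathbb R^{M'\times D}$ |
| Sensitivity | $\alpha_d=\lVert\mathbf g_d\rVert^2$ |
| Errors | $e_d=f_3(\mathbf W\mathbf x_d)-y_d^*$ and $\mathcal E=\lVert\mathbf e\rVert^2$ |
| Jacobian | $\mathbf J\in\mathbb R^{D\times MM'}$, with rows $\mathbf g_d\otimes\mathbf x_d$ |
| Rate matrix | $\mathbf R=\mathbf J\mathbf J^T=(\mathbf G^T\mathbf G)\odot(\mathbf X^T\mathbf X)$, with pseudo-inverse $\mathbf R^+$ |
| Spectrum of $\mathbf R$ | eigenvalues $\lambda_i$; orthonormal eigenvectors $\mathbf v_i$ with entries $v_{di}$ |
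| Ghost, non-ghost error | the projections of $\mathbf e$ on the kernel and the range of $\mathbf R$; the latter is $\mathbf e_{\rm ng}$ |
| Largest possible rank | $D'=\min(MM',D)$ |
| Bad set | $\mathcal B=\{\theta:\operatorname{Rank}(\mathbf R)<D'\}$ |

A subscript $t$ denotes the iteration. Gradients with respect to $\mathbf W$ carry the Frobenius norm. The chain rule gives $\nabla_{\mathbf W}\mathcal E=2\sum_d e_d\,\mathbf g_d\mathbf x_d^T$, so

$$\|\nabla_{\mathbf W}\mathcal E\|^2=4\,\mathbf e^T\mathbf R\,\mathbf e. \tag{1}$$

## 4 Table of Proofs

| Claim | Edmonds [2026] | This paper |
|---|---|---|
| $\mathbf X$ attains full rank | Cites Chebyshev systems, for a sigmoid network | Lemmas 1 and 2 |
| $\mathbf G$ attains full rank | Two theorems | Not needed |
| $\mathbf R$ attains rank $D'$ | Inferred from the two claims above, with a gap | Lemmas 1–3 |
| Rank is preserved | Seven steps and two cases | One induction |
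| Wide case | Dual vectors and the Schur product theorem | One matrix inequality |
| Engineering bound | Minimum-norm dual vectors | Cauchy–Schwarz in the eigenbasis |

Beyond undergraduate analysis and linear algebra, we use one fact: *a real-analytic function on $\mathbb R^n$ that is not identically zero vanishes only on a set of Lebesgue measure zero* [Mityagin, 2015]. In particular, it cannot vanish on a nonempty open set.

## 5 The Model/Architecture

**Standard Networks:** We call the network *standard* if it has the following form.

- **Pre-Processing:** $f_1$ consists of one or more fully connected layers, each followed by an activation. The first layer has biases and the last has width $M$.
- **Post-Processing:** $f_3$ starts with $F$ activation nodes. These are fed either by its input $\mathbf z\in\mathbb R^{M'}$ directly, so that $F=M'$, or through a fully connected layer. Any number of fully connected layers with activations follow. The output is one fully connected node, with or without an activation.
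- **Activations:** Each layer's activation is real-analytic on $\mathbb R$ and is not a polynomial. Sigmoid, tanh, softplus and swish all qualify.

All other widths are arbitrary and all other biases are optional. The example networks in Section 16 of Edmonds [2026] are standard.

**Training:** Gradient descent iterates $\Phi(\theta)=\theta-\eta\,\Pi\nabla\mathcal E(\theta)$. Here $\Pi$ is the coordinate projection onto the trained parameters, which are $\mathbf W$ and any chosen subset of the others.

## 6 Related Work

**Generic Rank of the Jacobian:** Zhang et al. [2021] and Madden and Thrampoulidis [2024] treat two-layer networks when $\mathbf X$ is a generic matrix. That does not suffice here, since the inputs are fixed and $f_1$ may have far fewer than $MD$ parameters. For tanh networks, Grohs and Trödler [2026] use poles to prove that all parameter derivatives are generically independent. They deduce full column rank on almost every sample of size $2P+1$.

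The closest work is Madden [2024, Theorem 4.3]. For two hidden layers and generic inputs, it gives rank at least $(M-1)\min(M',\lfloor D/(M-1)\rfloor)$. Its non-polynomial activations need only be analytic near one point. Projecting the data onto a line and taking $\mathbf W$ of rank one both appear there.

*Our Contribution:* Lemmas 2 and 3 replace the determinant expansion. For standard networks they give the exact generic rank on every set of distinct inputs.

**Avoiding Null Sets:** Gradient descent is known to pull null sets back to null sets for small step sizes under a Lipschitz gradient [Lee et al., 2016], and for almost all step sizes under analyticity [Crăciun and Ghoshdastidar, 2025]. Wang [2026] preserves full rank along training for analytic architectures with random inputs, excluding finitely many step sizes. That work assumes a witness, and verifies the assumption for a layer wider than the data set. Section 9 is a compact form of these arguments and is not a new idea.

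**Wide Networks:** The optimality of critical points goes back to Nguyen and Hein [2017]. The decay argument is due to Polyak [1963]. For the accompanying path-length bound, see Oymak and Soltanolkotabi [2019].

**Classical Tools:** Lemma 1 is the Taylor-coefficient argument familiar from approximation theory [Pinkus, 1999]. Lemma 2(i) is the Wronskian criterion; see Bostan and Dumas [2010]. Lemma 3 adapts the standard valuation argument that a ramification index is at most the degree of a field extension. We prove all three lemmas below.

## 7 Statement of the Theorem

**Theorem 1 (Edmonds [2026, Theorem 1]).**

*Suppose:*

- **Analytic:** $f_1$ and $f_3$ are real-analytic, jointly in their inputs and parameters.
- **Sufficiently Complex:** One of the following holds.
  - (a) The network is standard, the inputs are distinct, and $FM\ge D'$.
  - (b) The architecture is arbitrary, and the relevant rank can be attained. For item 1, some $\theta$ has $\operatorname{Rank}(\mathbf X)=D$. For items 2 and 3, some $\theta$ has $\operatorname{Rank}(\mathbf R)=D'$.
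- **Random Start:** $\theta_0$ has a probability density on $\mathbb R^P$.
- **Steep (used only in item 1):** $\alpha_{dt}\ge\alpha_{\min}>0$ for all $d$ and $t$.

*Then:*

1. **Wide ($M\ge D$, $f_1$ fixed):** Almost surely $\operatorname{Rank}(\mathbf X)=D$. In that event, $\nabla_{\mathbf W}\mathcal E=\mathbf 0$ forces $e_d=0$ whenever $\alpha_d>0$. Moreover, for all $t$,
$$\lambda_{\min}(\mathbf R_t)\ge\mu:=\lambda_{\min}(\mathbf X^T\mathbf X)\,\alpha_{\min}>0,$$
and $\mathcal E_{t+1}\le(1-2\eta\mu)\mathcal E_t$ if $\eta$ is small enough.

2. **Overparameterized ($MM'\ge D$):** The set $\mathcal B$ is the zero set of an analytic function and has measure zero. For each $\eta>0$ outside a finite set, almost surely $\operatorname{Rank}(\mathbf R_t)=D$ for all $t$. Critical points outside $\mathcal B$ have zero error. If also $\lambda_{\min}(\mathbf R_t)\ge\mu$ for some $\mu>0$ and all $t$, the error decays as in item 1.

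3. **Underparameterized ($MM'<D$):** Again $\mathcal B$ is an analytic zero set of measure zero. For each $\eta>0$ outside a finite set, almost surely $\operatorname{Rank}(\mathbf R_t)=MM'$ for all $t$. Suppose such an $\mathbf R$ is held fixed, so that $\mathbf e_{t+1}=(\mathbf I-2\eta\mathbf R)\mathbf e_t$, and $0<\eta<1/\lambda_{\max}(\mathbf R)$. Then the non-ghost error tends to zero. The ghost error, which lies in a space of dimension $D-MM'$, is unchanged.

4. **Engineering Bound:** If $\|\nabla_{\mathbf W}\mathcal E\|\le\epsilon$, then for every $d$,
$$|e_{{\rm ng},d}|\le\frac\epsilon2\sqrt{(\mathbf R^+)_{dd}}=\frac\epsilon2\sqrt{\sum_{\lambda_i>0}v_{di}^2/\lambda_i}.$$

The substance lies in the next theorem, which is proved in Section 11.

**Theorem 2 (Witness).** *Take a standard network with distinct inputs, and let $r=\min(F,M')$. Then some $\theta$ has $\operatorname{Rank}(\mathbf X)=\min(M,D)$, and some $\theta$ has $\operatorname{Rank}(\mathbf R)=\min(rM,D)$.*

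If $FM\ge D'$, then $\min(rM,D)=D'$. So (a) implies (b), and Sections 8–10 may assume (b).

**Remark 1 (Relation to the original statement).** Edmonds describes "sufficiently complex" informally. Case (a) is his concrete description, with the width condition of his footnote 12. Case (b) is the requirement in his abstract that the rank can be reached. It admits every analytic architecture, transformers included, for which the rank conclusions could hold. His exceptional step sizes appear in his detailed restatement, Theorem 1.2&3. He also appends to item 4 a heuristic estimate for delocalized eigenvectors, which is not part of the bound.

**Remark 2 (Conditions made explicit).** Distinct inputs, non-polynomial activations and biases all appear in Section 16 of Edmonds [2026]. None can simply be dropped.

- Equal inputs give equal rows of $\mathbf J$.
- With polynomial activations and scalar inputs, the entries of $\mathbf J$ are polynomials in $a_d$ of degree bounded independently of the widths. The rank is then bounded too.
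- In a tanh network without biases, the inputs $\mathbf a$ and $-\mathbf a$ give opposite rows.

## 8 Wide Networks ($M\ge D$)

Here we prove item 1.

**Step 1: One inequality.** The function $\det(\mathbf X^T\mathbf X)$ is analytic in $\theta$ and is nonzero somewhere by (b). So almost surely $\hat\lambda:=\lambda_{\min}(\mathbf X^T\mathbf X)>0$. For every $\mathbf c\in\mathbb R^D$,

$$\mathbf c^T\mathbf R\,\mathbf c=\|\mathbf X\operatorname{diag}(\mathbf c)\,\mathbf G^T\|_F^2\ \ge\ \hat\lambda\,\|\operatorname{diag}(\mathbf c)\,\mathbf G^T\|_F^2=\hat\lambda\sum_d\alpha_dc_d^2 .$$

This gives $\lambda_{\min}(\mathbf R_t)\ge\mu$. Taking $\mathbf c=\mathbf e$ and using (1) gives the claim about critical points.

**Step 2: Decay.** Write $\nabla_t=\Pi\nabla\mathcal E(\theta_t)$. By (1), $\|\nabla_t\|^2\ge4\mu\mathcal E_t$. Suppose $L$ bounds the Hessian of $\mathcal E$ in the trained parameters between $\theta_t$ and $\theta_{t+1}$, and $\eta\le1/L$. Taylor's theorem gives

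$$\mathcal E_t-\mathcal E_{t+1}\ \ge\ \tfrac\eta2\|\nabla_t\|^2\ \ge\ 2\eta\mu\,\mathcal E_t. \tag{2}$$

**Step 3: One $L$ serves for all $t$.** The original takes such an $L$ as given, but it can be fixed in advance. Let $\rho=2\sqrt{\mathcal E_0/\mu}$. Let $L$ bound both the gradient and the Hessian on the ball of radius $\rho+1$ about $\theta_0$, and take $\eta\le 1/L$.

If $\theta_t$ is within $\rho$ of $\theta_0$, the next step has length at most 1, so (2) holds. If $\mathcal E_t=0$, the iteration has stopped. Otherwise,

$$\|\theta_{t+1}-\theta_t\|=\eta\|\nabla_t\|\le\frac{\mathcal E_t-\mathcal E_{t+1}}{\sqrt{\mu\mathcal E_t}}\le\frac{2}{\sqrt\mu}\left(\sqrt{\mathcal E_t}-\sqrt{\mathcal E_{t+1}}\right).$$

These bounds telescope, so by induction every iterate is within $\rho$ of $\theta_0$. $\square$

## 9 Rank Preservation (any $MM'$)

Here we prove items 2 and 3 together.

**Step 1: The bad set.** Let $h(\theta)$ be the sum of the squares of the $D'\times D'$ minors of $\mathbf J$. It is analytic, its zero set is $\mathcal B$, and $h\not\equiv0$ by (b). So $\mathcal B$ has measure zero.

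**Step 2: The iterates avoid it.** Fix any point $\theta^\circ$. Exclude the at most $P$ step sizes for which $1/\eta$ is an eigenvalue of $\Pi\nabla^2\mathcal E(\theta^\circ)$. For every other $\eta$, the derivative of $\Phi$ at $\theta^\circ$ is invertible, so the image of $\Phi$ contains a nonempty open set.

Composing a nonzero analytic function with $\Phi$ therefore gives a nonzero analytic function. By induction, $h\circ\Phi^t\not\equiv0$ for all $t$. Almost surely, $\theta_0$ avoids the zero sets of these countably many functions, so no $\theta_t$ lies in $\mathcal B$.

(One may also freeze $f_1$ and $f_3$ first. By Fubini's theorem, for almost every choice of them, $h$ is a nonzero function of $\mathbf W$. The same argument then runs in $\mathbf W$ alone.)

**Step 3: The error.** If $\operatorname{Rank}(\mathbf R)=D$, then (1) shows that a critical point has $\mathbf e=\mathbf 0$. Steps 2 and 3 of Section 8 used only $\lambda_{\min}(\mathbf R_t)\ge\mu$, so they give the decay in item 2.

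For fixed $\mathbf R$, each step multiplies $\mathbf v_i^T\mathbf e$ by $1-2\eta\lambda_i$. This factor is 1 when $\lambda_i=0$, and lies in $(-1,1)$ otherwise. $\square$

## 10 Engineering Bound

Here we prove item 4. Put $c_i=\mathbf v_i^T\mathbf e$. By Cauchy–Schwarz and (1),

$$e_{{\rm ng},d}^2=\Big(\sum_{\lambda_i>0}v_{di}c_i\Big)^2\le\Big(\sum_{\lambda_i>0}\frac{v_{di}^2}{\lambda_i}\Big)\Big(\sum_i\lambda_ic_i^2\Big)=(\mathbf R^+)_{dd}\;\mathbf e^T\mathbf R\,\mathbf e\le(\mathbf R^+)_{dd}\,\frac{\epsilon^2}4.\qquad\square$$

## 11 Constructing the Witness

Here we prove Theorem 2. Call an analytic curve $\varphi:\mathbb R\to\mathbb R^n$ *spanning* if its values span $\mathbb R^n$. Equivalently, its coordinates are linearly independent functions.

**Lemma 1 (Dilates).** *Let $\sigma$ be analytic on $\mathbb R$ and not a polynomial, and let $p:\mathbb R\to\mathbb R$ be analytic and not constant. Then $1,\sigma(p),\sigma(2p),\dots,\sigma(np)$ are linearly independent.*

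*Proof.* Suppose $\sum_mc_m\sigma(mp)$ is constant. Then $\sum_mc_m\sigma(ms)$ is constant for $s$ in an interval, hence for all $s$. Differentiating at $0$ gives $\sigma^{(k)}(0)\sum_mc_mm^k=0$ for all $k\ge1$.

As $\sigma$ is not a polynomial, $\sum_mc_mm^k=0$ for infinitely many $k$. The last nonzero term would dominate this sum for large $k$, so every $c_m$ is zero. $\square$

**Lemma 2 (Sampling).** *Let $\varphi:\mathbb R\to\mathbb R^n$ be spanning.*

- *(i) At some $u_0$, the vectors $\varphi(u_0),\varphi'(u_0),\dots,\varphi^{(n-1)}(u_0)$ form a basis.*
- *(ii) For distinct $\mathbf a_1,\dots,\mathbf a_D$, there is an affine $\ell:\mathbb R^N\to\mathbb R$ such that the vectors $\varphi(\ell(\mathbf a_d))$ have rank $\min(n,D)$.*

*Proof.* (i) Take the largest $k$ for which $\varphi,\dots,\varphi^{(k-1)}$ are independent at some point $u_0$. Near $u_0$, the derivative $\varphi^{(k)}$ is a combination of them with continuous coefficients. So the $n$ coordinates of $\varphi$ solve one homogeneous linear differential equation of order $k$ on an interval. They are independent there by analyticity, and the solution space has dimension $k$. Hence $k=n$.

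(ii) Choose $\mathbf c$ so that the numbers $\mathbf c^T\mathbf a_d$ are distinct, and set $\ell(\mathbf a)=u_0+\delta\,\mathbf c^T\mathbf a$. For $0\le i<\min(n,D)$, the divided difference of $\varphi$ at $\ell(\mathbf a_1),\dots,\ell(\mathbf a_{i+1})$ is a linear combination of the samples. As $\delta\to0$, it tends to $\varphi^{(i)}(u_0)/i!$. These limits are independent, so the divided differences are independent for small $\delta\ne0$. $\square$

The next lemma is the key step. To leading order, it says that multiplying $1,u,\dots,u^{M-1}$ by powers of $u^M$ never produces the same monomial twice.

**Lemma 3 (Products).** *Let $\mathbf x:\mathbb R\to\mathbb R^M$ be analytic, with $1,x_1,\dots,x_M$ linearly independent. Let $\gamma:\mathbb R\to\mathbb R^r$ be spanning. Then, for some $\mathbf w\in\mathbb R^M$, the curve*
$$\varphi(u)=\gamma\big(\mathbf w^T\mathbf x(u)\big)\otimes\mathbf x(u)$$
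*is spanning in $\mathbb R^{rM}$.*

*Proof.* By Lemma 2(i), after translating $u$ we may assume that $\mathbf x(0),\dots,\mathbf x^{(M-1)}(0)$ is a basis. Let $\mathbf w$ have inner product 1 with the first of these vectors and 0 with the others. Then

$$s(u):=\mathbf w^T\mathbf x(u)=1+O(u^M).$$

Also $s\not\equiv1$, because $1,x_1,\dots,x_M$ are independent.

A nontrivial linear relation among the coordinates of $\varphi$ reads $\gamma(s(u))^T\mathbf C\,\mathbf x(u)\equiv0$, for some nonzero $\mathbf C\in\mathbb R^{r\times M}$. Since $\gamma$ is spanning, $\mathbf C^T\gamma\not\equiv\mathbf 0$. So we can write $\mathbf C^T\gamma(s)=(s-1)^k\psi(s)$, with $k\ge0$, $\psi$ analytic and $\psi(1)\ne\mathbf 0$. Cancelling the nonzero analytic factor $(s(u)-1)^k$ from the relation leaves

$$0=\psi(s(u))^T\mathbf x(u)=\psi(1)^T\mathbf x(u)+O(u^M).$$

Thus $\psi(1)$ is orthogonal to the basis $\mathbf x(0),\dots,\mathbf x^{(M-1)}(0)$, a contradiction. $\square$

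**Proof of Theorem 2.** Every weight and bias not mentioned below is set to zero. A composition of non-constant analytic functions on $\mathbb R$ is non-constant, because the range of each contains an interval.

**Step 1: Set $f_1$.** Let $\ell$ be any affine function of the input. Feed $\ell(\mathbf a)$ to one node of the first layer, and pass the result along a single path of unit weights. Give node $m$ of the last layer the weight $m$. Then

$$f_1(\mathbf a)=\mathbf x(\ell(\mathbf a)),\qquad x_m(u)=\sigma(m\,p(u)),$$

where $\sigma$ is the last activation and $p$ is the composition of the earlier ones. If $f_1$ has only one layer, feed $m\,\ell(\mathbf a)$ to node $m$ and take $p(u)=u$.

By Lemma 1, the functions $1,x_1,\dots,x_M$ are independent. Lemma 2(ii) now gives an $\ell$ with $\operatorname{Rank}(\mathbf X)=\min(M,D)$. This is the first claim. For the second, we leave $\ell$ free until Step 3.

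**Step 2: Set $f_3$.** For $j\le r$, feed $z_j$ to the $j$-th of the $F$ activation nodes. Add these $r$ outputs and pass the sum along a single path. Then

$$f_3(\mathbf z)=q\big(\tau(z_1)+\dots+\tau(z_r)\big),$$

where $\tau$ is the first activation and $q$ is the composition of the later ones (the identity if there are none). Let $\mathbf b=(1,2,\dots,M')^T$. Along the line through $\mathbf b$ we have $\nabla f_3(s\mathbf b)=(\gamma(s),\mathbf 0)$, where

$$\gamma_j(s)=q'\Big(\sum_{i\le r}\tau(is)\Big)\,\tau'(js),\qquad j\le r.$$

By Lemma 1, the functions $1,\tau(s),\dots,\tau(rs)$ are independent. So the $\tau'(js)$ are independent, since a relation among them could be integrated. The inner sum is also non-constant, so the common factor $q'(\cdots)$ is a nonzero analytic function. Hence $\gamma$ is spanning.

**Step 3: Set $\mathbf W$.** Take $\mathbf w$ and $\varphi$ from Lemma 3. Neither depends on $\ell$. With $\mathbf W=\mathbf b\mathbf w^T$, row $d$ of $\mathbf J$ is

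$$\mathbf g_d\otimes\mathbf x_d=\big(\varphi(\ell(\mathbf a_d)),\,\mathbf 0\big).$$

Lemma 2(ii) gives an $\ell$ for which these rows have rank $\min(rM,D)$. Finally, $\operatorname{Rank}(\mathbf R)=\operatorname{Rank}(\mathbf J)$. $\square$

This completes the proof of Theorem 1.

## 12 Extension: Every Step Size

Section 9 leaves us free to choose $\theta^\circ$, even depending on $\eta$. For standard networks, this removes all exceptional step sizes in two common cases. Nikolaou et al. [2025] similarly use one convenient parameter point for transformers with $\eta\in(0,1)$.

**Fixed $f_3$:** Take $\theta^\circ=\mathbf 0$. With the output weights at zero, $\mathcal E$ does not depend on the trained parameters. So $\Pi\nabla^2\mathcal E(\theta^\circ)\Pi=\mathbf 0$, and $\Pi\nabla^2\mathcal E(\theta^\circ)$ has no nonzero eigenvalue.

**All Parameters Trained:** Suppose the output node is linear. Suppose also that the last hidden layer of $f_3$ is fully connected, has biases, and has at least two nodes. Call its activation $\sigma$, and let $\bar y$ be the mean target.

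Set the biases of that layer to a value $\beta$ with $\sigma(\beta)\sigma'(\beta)\ne0$. Choose output weights $\omega$ with $\sigma(\beta)\sum_j\omega_j=\bar y$, and set everything else to zero. This defines $\theta^\circ$.

Let $o(\theta)$ be the output on input $\mathbf 0$, so that $o(\theta^\circ)=\bar y$. An input reaches the output through at least three matrices that vanish at $\theta^\circ$. So the output on $\mathbf a_d$ is $o(\theta)+O(\|\theta-\theta^\circ\|^3)$, and

$$\mathcal E(\theta)=D\,(o(\theta)-\bar y)^2+\text{const}+O(\|\theta-\theta^\circ\|^3).$$

The only nonzero eigenvalue of the Hessian at $\theta^\circ$ is therefore $2D\|\nabla o\|^2\ge2D\,\sigma'(\beta)^2\|\omega\|^2$. With at least two nodes, we can take $\|\omega\|$ so large that this exceeds $1/\eta$.

## 13 Discussion

**The Width Condition Is Exact:** In a standard network, all the $\mathbf g_d$ lie in one space of dimension at most $r$. So $\operatorname{Rank}(\mathbf R)\le\min(rM,D)$, as Edmonds observes. Theorem 2 and analyticity show that, for distinct inputs, equality holds for almost every $\theta$. Narrow layers elsewhere in $f_1$ or $f_3$ do not lower the rank.

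**Open Problem:** The proof gives no quantitative bound on $\lambda_{\min}(\mathbf R_t)$ when $M<D\le MM'$. Full rank alone does not force the error to zero [Edmonds, 2026, Remark 2], and we do not settle convergence in that range.
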